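# Optimal Training Time of Wireless Federated Learning with Slow Processors and Weak Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Federated edge learning* (FEEL) is slowed by narrow uplinks and by straggling devices. For FEEL with compression and transmission outage, Zhang et al. bounded the optimality gap after $N$ rounds by $O(1/N)$. Their bound stays sublinear with exact gradients, and every round must outlast the slowest computation. We replace their bounded-gradient assumption by convexity and smoothness of the local losses. We then prove an accelerated linear rate, plus a term due to gradient noise, under deadlines that stragglers may overrun. Suppose that device $m$ needs $T_m$ seconds per gradient, needs $U_m$ seconds to upload one bit per parameter, and contributes $\kappa_m$ to the condition number. For large models and exact gradients, the optimal training time is
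$$\Theta\Big(\Big[\sqrt{\textstyle\sum_m\kappa_mT_m^2}+\max_m U_m\sqrt{\kappa_m}\Big]\log\frac1\epsilon\Big),$$
provided that each $\kappa_m$ is at least one and at most half of the total. The constants are absolute. The converse covers all randomized first-order schemes, encoders and adaptive deadlines.

## 1 Introduction

In FEEL, a server trains a model on data held by wireless devices. The devices differ in processor speed and link quality, so the training time depends on how updates are compressed and how long the server waits. Zhang et al. [1] optimize these two choices jointly, using a convergence bound [1, Proposition 1] as their objective. This paper strengthens that bound and determines the best possible training time up to a constant factor.

### 1.1 Compression in FEEL

The bound of [1] is of order $1/N$. Its coefficient contains $G(a_m/(r_mq_m)-1)$, where $G$ bounds the squared gradient norms, $r_m$ is the sparsity ratio, $q_m$ is the success probability and $a_m\le1$. This term does not vanish with the gradient noise.

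Compressing gradient differences removes it [3]. The accelerated version, ADIANA [4], needs $\tilde O((\omega+(1+\omega/\sqrt M)\sqrt\kappa)\log(1/\epsilon))$ rounds for $M$ devices, condition number $\kappa$ and compression variance $\omega$. This is nearly optimal for synchronous linear-span methods with worst-case compressors [5], and it remains the uplink benchmark in [7]. Device-specific smoothness is treated in [6]. The lower bounds for arbitrary encoders in [8], [9] count total bits and do not grow with $\kappa$.

### 1.2 Stragglers in FEEL

A synchronous round costs at least $\max_mT_m$ seconds. Asynchronous time complexities have been determined for nonconvex stochastic problems [10], [12], including compression when the devices share one objective [11]. For heterogeneous data, the bound of [10] still charges every iteration to the slowest device.

Gradient sliding [13] and accelerated finite-sum methods [14]–[16] evaluate components of small curvature less often. Their guarantees count evaluations, and do not cover concurrent evaluations of different durations. To our knowledge, the optimal time under both unequal processors and unequal links has not been determined.

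### 1.3 Contribution and Organization

- **Convergence analysis:** We prove an accelerated rate in which each device's computation time, compression and outage are weighted by its own curvature (Proposition 1).
- **Compression ratio and deadline:** We give both in closed form. The deadline can be set to the curvature-weighted root mean square of the computation times (Theorem 1).
- **Converse:** We prove matching lower bounds for exact gradients. One holds with unlimited links (Proposition 2). The other applies to any one prescribed link when all other links are unlimited (Proposition 3).

*Organization:* Section 2 describes the system. Section 3 presents the scheme and its convergence. Section 4 determines the training time, Section 5 compares it with earlier bounds, and Section 6 concludes.

## 2 System Models

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

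### 2.1 Learning Model

The server minimizes
$$L(w)=\sum_{m=1}^Mp_mL_m(w),\qquad w\in\mathbb R^S,$$
where $p_m$ is the fraction of the data held by device $m$. Training starts at $w=0$. The minimizer is $w^*$ and $L^*=L(w^*)$.

Device $m$ accesses $L_m$ through gradient evaluations at points of its choice. It performs one at a time, and each takes $T_m>0$ seconds. A round begins with a broadcast and ends at a deadline. Broadcasts, acknowledgements, coding and other arithmetic take no time, and shared randomness is available. Unlike in [1], an evaluation may continue across rounds while the device uploads earlier results.

### 2.2 Communication Model

As in [1], each device has a dedicated Rayleigh-fading sub-channel of bandwidth $B_0$. Its rate in round $t$ is
$$R_m^{(t)}=B_0\log_2\big(1+\mathrm{snr}_m\,\chi_m^{(t)}\big),$$
where the $\chi_m^{(t)}$ are independent unit exponentials. The server fixes the deadline $T_D^{(t)}$ before this fading is realized. It then receives at most $R_m^{(t)}T_D^{(t)}$ bits from device $m$. Define
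$$R_m=B_0\log_2(1+\mathrm{snr}_m),\qquad U_m=S/R_m .$$
Then $\Pr(R_m^{(t)}\ge R_m)=1/e$, and $\mathbb ER_m^{(t)}\le R_m$ by Jensen's inequality.

### 2.3 Compression Model

Our scheme uses a constant deadline $T_D$ with $R_mT_D\ge5$ for all $m$. It combines sparsification with stochastic rounding in the style of [2]. Fix a resolution $\varsigma>0$ and put
$$k_m=\min\{S,\lfloor R_mT_D/5\rfloor\},\qquad r_m=k_m/S. \tag{1}$$

To send $v$, the device restricts it to a shared uniformly random set of $k_m$ coordinates, obtaining $u$. It finds the least integer $j\ge0$ with $s:=2^j\varsigma/\sqrt S\ge\|u\|/\sqrt{k_m}$. It rounds each entry of $u/s$ to a neighbouring integer without bias, obtaining $\hat u$. It sends $(j,\hat u)$ in a packet of exactly $5k_m$ bits.

Let $q_m$ be the probability that this packet arrives. The server sets $\mathrm{Comp}_m(v)=s\hat u/(r_mq_m)$ on arrival, and $\mathrm{Comp}_m(v)=0$ on outage.

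**Lemma 1** (Statistics of a link). *With $\tau_m=2/(r_mq_m)$,*
$$\mathbb E\,\mathrm{Comp}_m(v)=v,\qquad \mathbb E\|\mathrm{Comp}_m(v)-v\|^2\le\tau_m(\|v\|^2+\varsigma^2), \tag{2}$$
*and $\tau_mT_D\le2e\max\{T_D,10U_m\}$. The vector $\hat u$ fits in $4k_m$ bits, and $\Pr(j\ge k_m)\le4^{1-k_m}\|v\|^2/\varsigma^2$.*

*Proof.* See Appendix A.

The remaining $k_m$ bits carry $j$, or an overflow flag if $j\ge k_m$. Section 3 applies to any independent links satisfying (2) with $\tau_m\ge1$. Overflow is accounted for in Theorem 1.

## 3 Accelerated Aggregation and Convergence Analysis

### 3.1 The Design of the Aggregation

We make three assumptions.

**Assumption 1.** Each $L_m$ is nonnegative, convex and $\ell_m$-smooth, and $L(0)\le\Delta$.

**Assumption 2.** $L$ is $\mu$-strongly convex.

**Assumption 3.** Each gradient evaluation at device $m$ uses independent randomness, is unbiased, and has variance at most $\sigma_m^2$.

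No bound on the gradients or on their dissimilarity is assumed. Put
$$\kappa_m=p_m\ell_m/\mu,\qquad \kappa=\sum_m\kappa_m .$$

The *period* $n_m$ of device $m$ is the least number in $\{1,2,4,\dots\}$ with $n_mT_D\ge T_m$. Let $J$ be the number of distinct periods.

Training proceeds in stages. A stage starts from a model $w$ and reference vectors $h_m$. Its length $K\ge\max_mn_m$ is a power of two. Set
$$a=\frac K{80},\qquad\gamma_m=\frac1{4\tau_m},\qquad\beta_m=1-(1-\gamma_m)^{n_m},\qquad Z_n=\frac{18\mu n}{a}\sum_{m:\,n_m=n}\kappa_m+\frac{\mu a}{Jn}.$$

The server produces $z_1,\dots,z_K$ from $z_0=w$. For period $n$, *block* $j$ consists of rounds $(j-1)n+1,\dots,jn$. Let $\bar z^n_j$ be the average of $z_t$ over this block, with $\bar z_j^n=w$ for $j\le0$.

**Algorithm 1** (One stage).

- **Local computation.** Device $m$, with $n=n_m$ and $y_0=\bar y_0=w$, defines its own query points by
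$$\tfrac a2(y_j-y_{j-1})+\tfrac{a\beta_m}2(y_j-\bar y_{j-1})+ny_j=n\,(3\bar z^n_{j-2}-2\bar z^n_{j-3}), \tag{3}$$
and $\bar y_j=(1-\beta_m)\bar y_{j-1}+\beta_my_j$. During block $j-1$ it computes $g_{m,j}$, which is $p_m$ times a stochastic gradient of $L_m$ at $y_j$.
- **Uploading.** Let $h_{m,0}=h_m$. In each round $t$ of block $j$, the device and the server form
$$\hat g_{m,t}=h_{m,t-1}+\mathrm{Comp}_m(g_{m,j}-h_{m,t-1}),\qquad h_{m,t}=(1-\gamma_m)h_{m,t-1}+\gamma_m\hat g_{m,t}. \tag{4}$$
- **Global updating.** The server solves for $z_t$ in
$$\mu a(z_t-z_{t-1})+\sum_nZ_n\big(z_t-\bar z^n_{\lceil t/n\rceil-1}\big)+\sum_m\hat g_{m,t}=0, \tag{5}$$
where $n$ ranges over the distinct periods.
- **Output.** The stage returns $w^+=(aw+\sum_tz_t)/(a+K)$ and $h_m^+=K^{-1}\sum_t\hat g_{m,t}$.

The first gradients are computed in $\max_mn_m$ preliminary rounds, so a stage occupies at most $2K$ rounds.

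**Remark 1** (Role of each term). The right side of (3) predicts the server's iterates over the block in which the gradient will be used. The terms $Z_n$ absorb the prediction error. The average $\bar y_j$ moves at the speed of link $m$ and absorbs its compression error. Reference vectors come from [3], momentum towards an anchor from [14], [15], and proximal terms for slow components from [13]. Treating each delayed device through its own energy inequality was suggested by passivity arguments in teleoperation [23].

### 3.2 Convergence Analysis

Define
$$N_*=\sqrt{\sum_m\kappa_mn_m^2}+\max_m\big(n_m+\tau_m\sqrt{1+\kappa_m}\big),\qquad V=\sum_m\big[(Jn_m+\tau_m)p_m^2\sigma_m^2+\tau_m\varsigma^2\big],$$
$$\Psi(w,h)=L(w)-L^*+\sum_m\frac{\|h_m-p_m\nabla L_m(w^*)\|^2}{2\mu(1+\kappa_m)}.$$

**Lemma 2** (Progress of one stage). *If $K\ge1280N_*$, then*
$$\mathbb E\Psi(w^+,h^+)\le\frac14\Psi(w,h)+\frac{CV}{\mu K}.$$

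*Proof.* See Appendix B.

**Proposition 1.** *Under Assumptions 1–3 and (2), for every budget of $N$ rounds, a sequence of stages returns $\hat w$ with*
$$\mathbb EL(\hat w)-L^*\le4\Delta\exp\Big(-\frac{cN}{N_*}\Big)+\frac{CV}{\mu N}. \tag{6}$$

*Proof.* Start from $w=0$ and $h_m=0$. Nonnegativity and smoothness give $\|\nabla L_m(w^*)\|^2\le2\ell_mL_m(w^*)$. Hence $\Psi(0,0)\le L(0)\le\Delta$.

We use a restart schedule as in [17]. Let $K_1$ be the least power of two with $K_1\ge1280N_*$, and let $s=\lfloor N/(4K_1)\rfloor$. If $s=0$, return $0$. Otherwise run $s$ stages of length $K_1$, followed by stages of lengths $2K_1,4K_1,\dots$ while their total length is at most $N/4$. This takes at most $N$ rounds, and the last length $K$ is at least $N/16$. Induction with Lemma 2 gives $\mathbb E\Psi\le4^{-s}\Delta+2CV/(\mu K)$. ∎

**Remark 2** (Relation to [1, Proposition 1]). Under the deadlines allowed in [1], all $n_m=1$ and $J=1$. The resolution $\varsigma$ can be taken arbitrarily small. The $1/N$ term of (6) is then of order $\sum_mp_m^2\sigma_m^2/(r_mq_m\mu N)$. It contains neither $G$ nor the factor $\ell/\mu$ of [1], and the initial error decays exponentially. In exchange, we assume convexity and smoothness of each local loss, and we do not exploit the factor $a_m\le1$.

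## 4 Optimal Compression and Deadline

### 4.1 Problem Formulation

A *scheme* is any randomized choice of query points, encoders, deadlines and output within Sections 2.1 and 2.2. It has finitely many rounds. It *reaches accuracy $\epsilon$ in time $T$* if its deadlines always sum to at most $T$ and $\mathbb EL(\hat w)-L^*\le\epsilon$ on every instance satisfying Assumptions 1–3. Let $T^*$ be the infimum of such $T$ over all schemes.

Write $\Lambda=\ln(\Delta/\epsilon)$, and assume that $\Lambda$ exceeds a sufficiently large absolute constant. Like [1], we work with large models. Here "$S$ large" means that $S$ exceeds a threshold depending only on $M$, $\Lambda$, the $\kappa_m$, the numbers $p_m^2\sigma_m^2/(\mu\epsilon)$, and the ratios among $T_m$, $U_m$ and $T_D$.

### 4.2 Limits Imposed by Processors and Links

**Proposition 2** (Slow processors). *Let $M\ge2$, let all $\kappa_m\ge1$, and let $S$ be large. Even with exact gradients and unlimited links,*
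$$T^*\ge c\,\Lambda\sqrt{\textstyle\sum_m\kappa_mT_m^2}.$$

*Proof.* See Appendix C.

**Proposition 3** (One weak link). *Let $1\le\kappa_i\le\kappa/2$, and let $S$ be large. Even with exact gradients, with all other links unlimited, and with device $i$ knowing its entire loss,*
$$T^*\ge c\,\Lambda\,U_i\sqrt{\kappa_i}.$$

*Proof.* See Appendix D.

### 4.3 The Optimal Training Time

Define
$$T_{\rm rms}=\sqrt{\frac1\kappa\sum_m\kappa_mT_m^2},\qquad \Gamma=\sqrt\kappa\,T_{\rm rms}+\max_mU_m\sqrt{\kappa_m}+\max_m(T_m+U_m).$$

**Theorem 1.** *Let $S$ be large.*

*(i) With any deadline $0<T_D\le T_{\rm rms}$ and the ratios (1), the scheme of Proposition 1 reaches accuracy $\epsilon$ in time*
$$C\,\Gamma\Lambda+\frac{CJ}{\mu\epsilon}\sum_mp_m^2\sigma_m^2\,(T_m+U_m+T_D).$$

*(ii) If gradients are exact and $1\le\kappa_m\le\kappa/2$ for all $m$, then*
$$c\,\Gamma\Lambda\le T^*\le C\,\Gamma\Lambda .$$

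*Proof.* (i) We have $n_mT_D\le T_D+2T_m$ and $T_D\le T_{\rm rms}\le\max_mT_m$. With Lemma 1, these give $N_*T_D\le C\Gamma$. Choose $\varsigma^2=c\mu\epsilon/\sum_m\tau_m$. If overflow is ignored, (6) gives error at most $\epsilon/2$ within the stated time.

If an overflow flag arrives, let the server return $0$. This adds at most $\Delta\Pr(\text{overflow})$ to the error. By (11) in Appendix B, the sum of $\mathbb E\|v\|^2/\varsigma^2$ over all compressor inputs of the run without overflow handling is bounded independently of $S$. Every $k_m$ tends to infinity with $S$. By Lemma 1, the added error is therefore at most $\epsilon/2$ for large $S$.

(ii) When all $\kappa_m\ge1$, the last term of $\Gamma$ is at most the sum of the first two. Combine (i) with Propositions 2 and 3. ∎

**Remark 3** (Two kinds of stragglers). Computation times add in squares, while upload times enter only through a maximum. A partial upload already gives an unbiased estimate, so the errors of different links average out. A partial gradient evaluation gives nothing.

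**Remark 4** (Scope). We do not claim that the noise term in (i) is optimal. The converse is not claimed for small models. The constants have not been tuned.

## 5 Comparison with Earlier Bounds

We compare guarantees analytically and report no experiments. Take exact gradients, $p_m=1/M$ and $\ell_m=\kappa\mu$ with $\kappa\ge M\ge2$. For ADIANA, charge $T_{\max}+U_{\max}/(1+\omega)$ per round and optimize $\omega$.

| Method | Guaranteed training time |
|---|---|
| Zhang et al. [1] | order $1/\epsilon$ rounds, each lasting at least $T_{\max}$ |
| ADIANA [4], [5] | $\tilde O\big(\sqrt\kappa\,(T_{\max}+U_{\max}/\sqrt M)\Lambda\big)$ |
| Theorem 1 | $\Theta\big(\sqrt\kappa\,(T_{\rm rms}+U_{\max}/\sqrt M)\Lambda\big)$ |

The gain over the ADIANA bound can be of order $\sqrt M$. For example, slowing one of $M$ equal processors by a factor $\sqrt M$ multiplies $T_{\max}$ by $\sqrt M$, but multiplies $T_{\rm rms}$ by less than $\sqrt2$.

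The optimum is not determined by a single bottleneck group. Let $T_m=m^{-1/2}$. Treating the $j$ slowest devices as one device with computation time $T_j$ gives $\sqrt{\kappa/M}\,\Lambda$ for every $j$. Proposition 2 gives a bound larger by a factor of order $\sqrt{\ln M}$.

## 6 Conclusion

We obtained accelerated convergence for FEEL with device-specific compression, outage and computation time. For exact gradients and under the conditions of Theorem 1(ii), one fixed deadline and closed-form compression ratios are optimal up to a constant factor among all schemes. The optimal joint dependence on gradient noise, unequal processors and unequal links is left open here.

## Appendix A: Proof of Lemma 1

Drop the index $m$. The packet length is fixed, so outage is independent of the packet's content. This gives unbiasedness. Since $5k\le RT_D$, we have $q\ge1/e$. Either $k=S$ or $k\ge RT_D/10$, which gives the bound on $\tau T_D$.

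Rounding adds variance at most $ks^2/4\le\|u\|^2+r\varsigma^2/4$, and $\mathbb E\|u\|^2=r\|v\|^2$. Hence
$$\mathbb E\|\mathrm{Comp}(v)\|^2\le\frac{2\|v\|^2+\varsigma^2/4}{rq}.$$

Next, $\|\hat u\|_1\le\|u\|_1/s+k\le2k$. A sign bit and a terminated unary code for each entry therefore use at most $4k$ bits. Finally, $j\ge k$ implies $\|u\|^2>4^{k-1}r\varsigma^2$, and Markov's inequality applies. ∎

## Appendix B: Proof of Lemma 2

Translate so that $w^*=0$, and put
$$f_m(y)=p_m\big[L_m(y)-L_m(0)-\langle\nabla L_m(0),y\rangle\big].$$
Subtract $p_m\nabla L_m(0)$ from all $g_{m,j}$, $\hat g_{m,t}$, $h_{m,t}$ and $h_m^+$. These shifts sum to zero, so (3)–(5) are unchanged. Each $f_m$ is nonnegative, convex and $\mu\kappa_m$-smooth, with $f_m(0)=0$ and $\sum_mf_m=L-L^*$. We use the standard inequality
$$\langle\nabla f_m(y),y-y'\rangle\ge f_m(y)-f_m(y')+\frac{\|\nabla f_m(y)-\nabla f_m(y')\|^2}{2\mu\kappa_m}. \tag{7}$$
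The hypothesis on $K$ says that $a\ge16N_*$.

In Steps 1 and 2 we fix a device and drop its index. We write $\lambda=\mu\kappa_m$ and $j(t)=\lceil t/n\rceil$.

**Step 1: delayed gradients.** Let $I=K/n$ and $\nabla_j=\nabla f(y_j)$. Let $\phi_j$ and $\bar\nabla_j$ be the averages of $f(y_i)$ and $\nabla_i$, $0\le i\le j$, with the weights that define $\bar y_j$. Put
$$d_j=d_j^n=\bar z^n_j-\bar z^n_{j-1},\qquad e_j=n(d_j+2d_{j-1}).$$
Then $e_0=0$ and $\sum_j\|e_j\|^2\le9n^2\sum_j\|d_j\|^2$. Equation (3) becomes
$$n\bar z^n_j=\tfrac a2(y_j-y_{j-1})+\tfrac{a\beta}2(y_j-\bar y_{j-1})+ny_j+e_j-e_{j-1}. \tag{8}$$

Take the inner product with $\nabla_j$. By (7) and Jensen's inequality, the first three terms contribute at least
$$\tfrac a2\big[f(y_j)-f(y_{j-1})+\phi_j-\phi_{j-1}\big]+nf(y_j)+\frac a{4\lambda}\big[\|\nabla_j-\nabla_{j-1}\|^2+\beta\|\nabla_j-\bar\nabla_{j-1}\|^2\big].$$
Summation by parts and Young's inequality give
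$$\sum_{j=1}^I\langle\nabla_j,e_j-e_{j-1}\rangle\ge\langle\nabla_I,e_I\rangle-\frac a{4\lambda}\sum_{j=1}^I\|\nabla_j-\nabla_{j-1}\|^2-\frac\lambda a\sum_{j<I}\|e_j\|^2 .$$
Smoothness gives
$$\tfrac a2f(y_I)+\langle\nabla_I,e_I\rangle\ge\tfrac a2f(y_I+2e_I/a)-\tfrac\lambda a\|e_I\|^2.$$

Define $\bar h_0=\nabla f(w)$ and $\bar h_t=(1-\gamma)\bar h_{t-1}+\gamma\nabla_{j(t)}$. Then $\bar h_{jn}=\bar\nabla_j$. Since $\sum_{i=0}^{n-1}(1-\gamma)^{2i}\le\beta/\gamma$,
$$D_m:=\sum_t\|\nabla_{j(t)}-\bar h_{t-1}\|^2\le4\tau\beta\sum_j\|\nabla_j-\bar\nabla_{j-1}\|^2 .$$
Combining these estimates,
$$\sum_t\langle\nabla_{j(t)},z_t\rangle\ge F_m-af(w)+\frac{aD_m}{16\tau\lambda}-\frac{9\lambda n^2}a\sum_j\|d_j\|^2, \tag{9}$$
where
$$F_m=\tfrac a2f(y_I+2e_I/a)+\tfrac a2\phi_I+n\sum_{j=1}^If(y_j).$$

The weights in $F_m$ total $a+K$. Summing (8) shows that the weighted mean of the points in $F_m$ is $w^+$, for every device. Convexity and $\|\nabla f\|^2\le2\lambda f$ therefore give
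$$f(w^+)\le\frac{F_m}K,\qquad\Big\|\frac1K\sum_t\nabla_{j(t)}\Big\|^2\le\frac{2\lambda F_m}K .$$

**Step 2: compression and outage.** Write
$$\zeta_j=g_j-\nabla_j,\qquad v_t=g_{j(t)}-h_{t-1},\qquad\xi_t=\hat g_t-g_{j(t)},\qquad\delta=h_0-\nabla f(w).$$
For a random sequence put $[x]^2=\sum_{t=1}^K\mathbb E\|x_t\|^2$. The $\xi_t$ are martingale differences. By (2),
$$[\xi]^2\le\Xi_m:=\tau([v]^2+K\varsigma^2).$$

By (4),
$$h_t-\bar h_t=(1-\gamma)^t\delta+\sum_{s\le t}\gamma(1-\gamma)^{t-s}(\zeta_{j(s)}+\xi_s).$$
Minkowski's inequality and orthogonality of the $\xi_s$ yield
$$[v]\le\sqrt{\mathbb ED_m}+2\sqrt Kp\sigma+\|\delta\|/\sqrt\gamma+\sqrt{\gamma\,\Xi_m}.$$
Since $\sqrt{\tau\gamma}=1/2$, it follows that
$$\Xi_m\le16\tau\,\mathbb ED_m+64\tau K(p^2\sigma^2+\varsigma^2)+64\tau^2\|\delta\|^2.$$
Now use $a^2\ge256\tau^2(1+\kappa_m)$ and $\|\delta\|^2\le2\|h_0\|^2+4\lambda f(w)$:
$$\frac{\Xi_m}{\mu a}\le\frac{a\,\mathbb ED_m}{16\tau\lambda}+\frac{64\tau K(p^2\sigma^2+\varsigma^2)}{\mu a}+a\Big[f(w)+\frac{\|h_0\|^2}{2\mu(1+\kappa_m)}\Big]. \tag{10}$$

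**Step 3: the server.** Take the inner product of (5) with $z_t$ and sum over $t$. The first term contributes at least
$$\frac{\mu a}2\Big(\sum_t\|z_t-z_{t-1}\|^2-\|w\|^2\Big).$$
Within block $j$ we have $\sum_t\|z_t\|^2\ge n\|\bar z^n_j\|^2$. So the term of period $n$ contributes at least
$$nZ_n\sum_j\langle d_j^n,\bar z_j^n\rangle\ge\frac{nZ_n}2\Big(\sum_j\|d^n_j\|^2-\|w\|^2\Big),\qquad\frac{nZ_n}2=\frac{9\mu n^2}a\sum_{m:\,n_m=n}\kappa_m+\frac{\mu a}{2J}.$$

Split $\hat g_{m,t}$ into the true gradient, the link error and the gradient noise. The true gradients are handled by (9). The link errors of round $t$ are centred given the past and uncorrelated across devices. Hence
$$\mathbb E\sum_{t,m}\langle\xi_{m,t},z_t\rangle=\mathbb E\sum_{t,m}\langle\xi_{m,t},z_t-z_{t-1}\rangle\ge-\frac{\mu a}2\mathbb E\sum_t\|z_t-z_{t-1}\|^2-\sum_m\frac{\Xi_m}{2\mu a}.$$
The noise $\zeta_{m,j}$ affects no iterate before block $j$, so it is uncorrelated with $\bar z^n_{j-1}$. In the same way,
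$$\mathbb E\sum_j\sum_{m:\,n_m=n}n\langle\zeta_{m,j},\bar z^n_j\rangle\ge-\frac{\mu a}{2J}\mathbb E\sum_j\|d^n_j\|^2-\frac{JKn}{2\mu a}\sum_{m:\,n_m=n}p_m^2\sigma_m^2 .$$

All terms in $\|z_t-z_{t-1}\|^2$ and $\|d_j^n\|^2$ cancel. Eliminating $D_m$ with (10) leaves
$$\sum_m\Big(\mathbb EF_m+\frac{\Xi_m}{2\mu a}\Big)\le2a\Psi+\Big(\mu a+\frac{9\mu}a\sum_m\kappa_mn_m^2\Big)\|w\|^2+\frac{64KV}{\mu a}\le5a\Psi+\frac{64KV}{\mu a}. \tag{11}$$
Here $\Psi=\Psi(w,h)$, and we used $\mu\|w\|^2\le2\Psi$ and $\sum_m\kappa_mn_m^2\le a^2/256$.

**Step 4: the output.** By the end of Step 1,
$$\mathbb E\|h_m^+\|^2\le3\Big(\frac{2\mu\kappa_m\mathbb EF_m}K+\frac{n_mp_m^2\sigma_m^2}K+\frac{\Xi_m}{K^2}\Big).$$
Therefore
$$\mathbb E\Psi(w^+,h^+)\le\frac4K\sum_m\Big(\mathbb EF_m+\frac{\Xi_m}{2\mu a}\Big)+\frac{3V}{2\mu K}.$$
Substituting (11) and $a=K/80$ proves the lemma. ∎

## Appendix C: Proof of Proposition 2

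We modify the chain construction of [18] by giving each device edges whose length is proportional to its computation time. Revealing random rotations gradually is a standard way to handle randomized algorithms; see [19].

In this appendix and the next, normalize $\mu=1$. The rescaling $L(w)\mapsto s^2L(w/s)$ lets us take $\Delta=L(0)$. Unused coordinates carry only the term $\frac{\kappa_m}{2\kappa}\|\cdot\|^2$ in $p_mL_m$. We may assume $T\le\Gamma\Lambda$, so the number of gradient evaluations is bounded independently of $S$.

**Step 1: the instance.** Put
$$\delta=\min_mT_m,\qquad\nu_m=\lfloor T_m/\delta\rfloor,\qquad D=\tfrac14\sqrt{\textstyle\sum_m\kappa_m\nu_m^2}.$$
Then $1\le\nu_m\le4D$ and $8\delta D\ge\sqrt{\sum_m\kappa_mT_m^2}$.

Split $w$ into blocks $w_i\in\mathbb R^d$, $|i|\le P$, where $d=\lfloor S/(2P+1)\rfloor$. The integer $P$ is chosen below, independently of $S$. Let the $O_i$ be independent Haar orthogonal matrices. Set $u_i=O_i^\top w_i$, and $u_i=0$ for $|i|>P$. Fix a unit vector $\mathbf e$, let $b_i=\mathbf 1\{|i|\le6D\}$, and define
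$$p_mL_m(w)=\frac{\kappa_m}{2\kappa}\sum_{|i|\le P}\|u_i-b_i\mathbf e\|^2+\frac{\kappa_m}{16}\sum_{i\in\mathbb Z}\|u_{i+\nu_m}-u_i\|^2 .$$
Since $\kappa\ge2$, this is $\kappa_m$-smooth. The sum is $1$-strongly convex, and $L(0)\le8D$. The minimizer is $w_i^*=x_iO_i\mathbf e$, where $x_i=0$ for $|i|>P$ and
$$(\mathcal Hx)_i:=x_i+\sum_m\frac{\kappa_m}8(2x_i-x_{i+\nu_m}-x_{i-\nu_m})=b_i\qquad(|i|\le P).$$

**Step 2: the minimizer decays slowly.** Let $\phi(s)=\frac13\operatorname{sech}(s/D)$. Then $\phi''\ge-1/(3D^2)$ everywhere, and $\phi''\ge\phi/(2D^2)$ for $|s|\ge2D$. Also
$$\phi(i+\nu)+\phi(i-\nu)-2\phi(i)=\int_{-\nu}^{\nu}(\nu-|s|)\,\phi''(i+s)\,ds,\qquad\sum_m\frac{\kappa_m\nu_m^2}8=2D^2.$$
The first bound on $\phi''$ gives $(\mathcal H\phi)_i\le1$. For $|i|>6D$, the second bound and Jensen's inequality give $(\mathcal H\phi)_i\le0$.

Thus $\psi=\phi-\phi(P)-x$ satisfies $\mathcal H\psi\le0$ on $|i|\le P$, and $\psi\le0$ outside. At a positive maximum of $\psi$ we would have $\mathcal H\psi>0$. Hence $x_i\ge\phi(i)-\phi(P)$.

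Let $r=6D+T/\delta$. The first $\lceil D\rceil$ integers above $r$ are at most $r+5D$. For $P$ large enough,
$$\sum_{i>r}x_i^2\ge\frac D{16}\,e^{-22-2T/(\delta D)}. \tag{12}$$

**Step 3: information advances one block per $\delta$ seconds.** We reveal each $O_i$ to everyone on a growing subspace $E_i$, initially $\operatorname{span}(b_i\mathbf e)$. Given what has been revealed, the $O_i$ are independent and Haar subject to their known values.

- When an evaluation at $w$ *starts*, reveal every $u_i=O_i^\top w_i$ and add it to $E_i$. If $E_i$ grows, its new direction is uniform in $E_i^\perp$. Generate that direction by projecting and normalizing the next vector $g$ of an independent Gaussian sequence. The new subspace is $\operatorname{span}(E_i,g)$.
- When this evaluation by device $m$ *ends*, add $u_{i\pm\nu_m}$ to $E_i$ and reveal $O_i$ on them.

This information determines the gradient. At most $N$ Gaussian vectors are used, with $N$ independent of $d$. Let $\mathcal G$ be the span of the first $N$.

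We claim that at time $t$, $E_i\subseteq\mathcal G$ whenever $|i|>6D+t/\delta$. Starting an evaluation preserves this property. An evaluation ending at time $t$ started at $t-T_m$, and $|i\pm\nu_m|>6D+(t-T_m)/\delta$. So $u_{i\pm\nu_m}\in\mathcal G$, and the claim follows by induction over these events.

At time $T$, the conditional mean of $O_i\mathbf e$ is $O_i\operatorname{Proj}_{E_i}\mathbf e$. Moreover $\mathbb E\|\operatorname{Proj}_{\mathcal G}\mathbf e\|^2=N/d$. For $i>r$ and $d\ge2N$, this gives $\mathbb E\|\hat w_i-w_i^*\|^2\ge x_i^2/2$. Strong convexity and (12) now yield
$$\Lambda\le29+\frac{2T}{\delta D},$$
which proves the proposition. ∎

## Appendix D: Proof of Proposition 3

Let $d=\lfloor S/2\rfloor$ and $w=(x,y)\in\mathbb C^d\times\mathbb C^d$. Below, $o(1)$ refers to $S\to\infty$, uniformly over schemes. We use two published facts about a Haar unitary $d\times d$ matrix $A$.

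- **(F1)** If $F$ is $1$-Lipschitz in the Frobenius norm, then $\Pr(F(A)\ge\mathbb EF(A)+s)\le e^{-(d-2)s^2/24}$ [20, Theorem 5.17].
- **(F2)** $\mathbb E|\operatorname{tr}A^j|^2=\min\{j,d\}$ for $j\ge1$ [21].

**Step 1: the instance.** Let $A,B$ be independent Haar unitaries, let $W=BA$, and fix a unit vector $b$. Put $\lambda=\kappa_i/16$ and $\zeta=\sqrt{1+4\lambda}$. Define
$$p_iL_i=\frac{\kappa_i}{2\kappa}\|w\|^2+\frac\lambda2\|y-Ax\|^2+\frac\zeta6|b^*x-1|^2,$$
$$p_mL_m=\frac{\kappa_m}{2\kappa}\|w\|^2+\frac{\kappa_m}{\kappa-\kappa_i}\cdot\frac\lambda2\|x-By\|^2\qquad(m\ne i).$$
The smoothness bounds hold because $\kappa\ge2$, $\zeta/3\le3\kappa_i/8$ and $\kappa-\kappa_i\ge\kappa_i$.

Define $\gamma$ by $\sinh(\gamma/4)=2/\sqrt{\kappa_i}$. Then $\gamma\le8/\sqrt{\kappa_i}\le8$ and $\zeta=\coth(\gamma/4)\le12/\gamma$. In particular $\Delta=\zeta/6\le2/\gamma$.

Set aside the term containing $b$ and minimize over $y$. The resulting Hessian in $x$ is
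$$1+2\lambda-\frac{\lambda^2(2+W+W^*)}{1+2\lambda}=\zeta\,\Pi^{-1},\qquad\Pi=\sum_{j\in\mathbb Z}e^{-\gamma|j|}W^j .$$
Hence the $x$-part of the minimizer is $x_{\rm opt}=\Pi b/(3+b^*\Pi b)$.

By conjugation invariance and (F2), for $j\neq0$,
$$\mathbb E|b^*W^jb|^2=\frac{\mathbb E|\operatorname{tr}W^j|^2+d}{d(d+1)}\le\frac2{d+1}.$$
Thus $x_{\rm opt}=\Pi b/4+o(1)$ in $L^2$. The vectors $W^jb$ are orthonormal in $L^2$, because the law of $W$ is invariant under multiplication by a phase.

**Step 2: bounding the number of transcripts.** Define
$$X_t=\frac1{2R_iT}\Big[\sum_{s\le t}R_i^{(s)}T_D^{(s)}+R_i\Big(T-\sum_{s\le t}T_D^{(s)}\Big)\Big].$$
This is a nonnegative supermartingale with $X_0=1/2$. Reweight the fading of link $i$ in round $t$ by the density
$$\frac{(1-X_t)_+}{\mathbb E[(1-X_t)_+\mid\text{past}]}\le\frac{(1-X_t)_+}{1-X_{t-1}} .$$
The product of these densities is at most $2$, so the expected error becomes at most $2\epsilon$. Under the new law $X_t<1$, so device $i$ delivers fewer than $2R_iT$ bits. The new fading can be generated from independent seeds and the server's history, so the law of $(A,B)$ is unchanged.

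There are at most $4^n$ binary strings of length at most $n$. For fixed $B$ and fixed random seeds, the tree of possible transcripts from device $i$ therefore has at most $4^{2R_iT}\le e^{9dT/U_i}$ leaves.

Project the $x$-part $\hat x$ of the output onto the ball of radius $\sqrt{2\Delta}$, which contains $x_{\rm opt}$. Then
$$\|\hat x\|\le2/\sqrt\gamma,\qquad\mathbb E\|\hat x-x_{\rm opt}\|^2\le8e^{-\Lambda}/\gamma. \tag{13}$$

**Step 3: the revealed part of $W$ is nearly nilpotent.** The other devices learn about $B$ through at most $N$ products with $B$ or $B^*$, where $N$ is independent of $d$. After orthogonalizing and padding the queries, we obtain matrices $P=[u_1,\dots,u_N]$ and $Q=[v_1,\dots,v_N]=BP$ with orthonormal columns. Put $H=P^*AQ$.

For fixed $B$, seeds and transcript, $P$ and $Q$ are fixed. For fixed $P$ and $Q$, the function $\|P^*AQ\|_F$ is $1$-Lipschitz and has mean at most $N/\sqrt d$. By (F1) and a union bound over transcripts, with probability $1-o(1)$,
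$$\|H\|_F^2\le\theta:=2+250\,T/U_i .$$

Suppose that query $l$ applies $B$. Given $A$ and the past, $v_l$ is uniform on a sphere of a subspace of dimension at least $d-N$. Hence $\mathbb E|H_{kl}|^2\le1/(d-N)$ for $k\le l$. If the query applies $B^*$, the same bound holds for $H_{lk}$.

Set all these entries to zero to obtain $H_0$. Then $\mathbb E\|H-H_0\|_F^2=o(1)$. The directed graph of $H_0$ has no cycle, since the largest index on a cycle would need both an incoming and an outgoing entry among indices at most itself. So $H_0$ is strictly upper triangular after a permutation.

Let $\rho_k$ be the norm of row $k$ in that order. Cauchy–Schwarz gives
$$|(H_0^jv)_k|^2\le\rho_k^2\sum_{l>k}|(H_0^{j-1}v)_l|^2.$$
Iterating yields the classical estimate [22]
$$\|H_0^j\|^2\le\sum_{k_1<\dots<k_j}\rho_{k_1}^2\cdots\rho_{k_j}^2\le\frac{\|H_0\|_F^{2j}}{j!}.$$
Since $\|H\|\le1$, we conclude that for each fixed $j$,
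$$\mathbb E\|H^j\|\le\sqrt{\theta^j/j!}+o(1). \tag{14}$$

**Step 4: the output misses the tail of the minimizer.** Let $\mathcal F$ consist of $A$, all seeds and all query answers. It determines $\hat x$. Given $\mathcal F$, we have $B=QP^*+B'$, where $B'$ is Haar between the orthogonal complements of the ranges of $P$ and $Q$. The law of $B'$ is invariant under multiplication by a phase. So for $k\ge1$,
$$\mathbb E[W^k\mid\mathcal F]=(QP^*A)^k=QH^{k-1}P^*A. \tag{15}$$

Let $k_0=\lceil C_1\theta\rceil$. Since $j!\ge(j/e)^j$, a large absolute constant $C_1$ ensures
$$\sum_{j\ge k_0}\sqrt{\theta^j/j!}\le e^{-16(k_0+1)}/100.$$
Define
$$\Phi=\sum_{k>k_0}e^{-\gamma k}W^kb,\qquad\varphi^2=\mathbb E\|\Phi\|^2\ge\frac{e^{-2\gamma(k_0+1)}}{2\gamma}.$$

By Step 1, $\mathbb E\langle x_{\rm opt},\Phi\rangle=\varphi^2/4+o(1)$. By (13)–(15), dominated convergence and $\gamma\le8$,
$$|\mathbb E\langle\hat x,\Phi\rangle|\le\frac{e^{-16(k_0+1)}}{50\sqrt\gamma}+o(1)\le\frac{\varphi^2}8+o(1).$$
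Cauchy–Schwarz and (13) then give
$$\frac{\varphi^2}8\le\varphi\sqrt{8e^{-\Lambda}/\gamma}+o(1).$$
The number $\varphi$ is bounded below independently of $S$. For large $S$ it follows that
$$\Lambda\le7+2\gamma(k_0+1)\le C+\frac{C\,T}{U_i\sqrt{\kappa_i}},$$
which proves the proposition. ∎
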